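# A Short Proof of the Murooka–Yamamoto Convergence Theorems for Misspecified Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murooka and Yamamoto (2021) give three sufficient conditions for the beliefs of misspecified Bayesian players to approach a steady state. They cover one biased belief with identifiability, two biased beliefs with identifiability and a contraction condition, and one biased belief with monotonicity and a unique steady state. Each biased belief concerns a scalar parameter. I prove all three results from first principles, without stochastic approximation, differential inclusions, Lyapunov functions, or a uniform law of large numbers. The main step is that a change in the best-fitting parameter never worsens the fit at the latest action. The proof assumes full-support priors and a uniform moment bound, and allows steady states to be supported by mixtures of actions. If steady states fill an interval, it gives convergence to the set of steady states. Examples show that the original statements fail without these qualifications.

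**JEL Codes:** C73, D83

**Keywords:** model misspecification, Bayesian learning, convergence, Kullback-Leibler divergence

## 1 Introduction

A player with a wrong model of her environment helps to produce the data from which she learns. Consider a duopolist who overestimates the level of demand and is learning its slope. Disappointing prices change her estimate, her estimate changes both firms' outputs, and the new outputs change how she reads later prices. Steady-state analysis is informative only if this feedback settles down.

Murooka and Yamamoto (2021, henceforth MY) give conditions under which it does, allowing for continuous actions and for players who are wrong about each other's models. Their convergence theorem consists of their Propositions 13, 14, and 15.

Its proof has several layers. Posterior concentration is obtained by adapting a uniform law of large numbers from Esponda, Pouzo, and Yamamoto (2021, henceforth EPY). The action frequency is then approximated by a differential inclusion in a Banach space of measures. Under identifiability, the implicit function theorem turns this into a second inclusion for the minimizer of the Kullback-Leibler (KL) divergence. Finally, the solutions of these inclusions are analyzed, and the conclusions are transferred back to discrete time.

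This paper gives a direct proof. The KL minimizer $\theta^t$ minimizes a sum $\sum_{\tau\le t}K(\theta,x^\tau)$ with one term for each past action profile. Comparing two consecutive minimizers gives

$$K(\theta^{t+1},x^{t+1})\le K(\theta^t,x^{t+1}).$$

So the minimizer can rise through a level $c$ only when the current action favors higher parameters there, and can fall through $c$ only when it favors lower ones. If both happen infinitely often, a mixture of the two limiting actions balances at $c$. With one biased belief, this says that $c$ is a steady state. With two, it bounds the oscillation of each belief by a multiple of the other's, and the contraction condition makes both oscillations zero. The monotone case needs only a comparison of the extreme limit beliefs. Probability enters once, through the strong law for martingale differences.

The argument does not need MY's second-order conditions or their Lipschitz condition on the divergence. In three places, however, their statements must be made precise.

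1. I assume that priors have full support and that MY's second-moment bound is uniform over actions. Both hold in the finite-action setting of EPY, whose proof they adapt.
2. Their Proposition 13 is written with a limit of $\theta^t$. What their proof addresses, and what I prove, is that the distance from $\theta^t$ to the set of steady states vanishes. The limit exists whenever that set contains no interval.
3. The steady-state responses in their Proposition 14 must allow mixtures of stage equilibria, as they do in the proof of their Lemma 7. This matters only if stage equilibria are not unique.

Appendix B shows that in each place the literal statement is false. I do not reprove MY's approximation results, which are no longer needed for convergence, or their comparative statics of steady states.

Section 2 describes the model, Section 3 states the results, and Section 4 discusses earlier work. Appendix A contains the complete proof.

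## 2 Setup

### 2.1 Objective World and Subjective Models

For a compact metric space $Z$, let $\triangle Z$ be the set of probability measures on $Z$ with the weak topology. It is compact and metrizable. The point mass at $z$ is $\delta_z$.

In each period $t=1,2,\dots$, an action profile $x^t$ is chosen from a compact metric space $X$. A public signal $y^t$ is then drawn with density $q(\cdot|x^t)$ with respect to a measure $\nu$. There are finitely many *learners*. Learner $j$ has a parameter set $\Theta_j$, a prior $\mu_j^1$, and subjective densities $q_{j,\theta}(\cdot|x)$. She updates by Bayes' rule:

$$\mu_j^{t+1}(d\theta)\propto q_{j,\theta}(y^t|x^t)\,\mu_j^t(d\theta).$$

Behavior is described by a correspondence $S$ from $\prod_j\triangle\Theta_j$ to $X$ with nonempty values and a closed graph. The profile $x^t$ is a measurable function of past signals and satisfies $x^t\in S(\mu^t)$. For a parameter profile $\theta$, write $S(\theta)$ for the value of $S$ at $(\delta_{\theta_j})_j$.

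The following assumption is maintained throughout.

**Assumption 1.** For each learner $j$:

(i) $\Theta_j$ is a compact subset of a Euclidean space, and $\mu_j^1$ has full support.

(ii) For each $y$, $q(y|x)$ and $q_{j,\theta}(y|x)$ are continuous in $(\theta,x)$.

(iii) There is $C<\infty$ such that, for all $\theta$ and $x$,
$$\int\Big(\log^+\frac{q(y|x)}{q_{j,\theta}(y|x)}\Big)^2q(y|x)\,\nu(dy)\le C.$$

Part (iii) holds whenever the envelope $g(x,\cdot)$ in MY's Assumption 1 has a second moment bounded in $x$. Parts (ii) and (iii) hold in their Gaussian models, where the log-likelihood ratio is $d\varepsilon+d^2/2$ with $d$ bounded and $\varepsilon\sim N(0,1)$.

Learner $j$ is *unbiased* if there is $\theta_j^*\in\Theta_j$ with $q_{j,\theta_j^*}(\cdot|x)=q(\cdot|x)$ for all $x\in X$. Otherwise she is *biased*.

### 2.2 Model Hierarchies as a Special Case

MY represent higher-order misspecification by finitely many actual and hypothetical agents. To embed their model, let $x$ list the actions of all these agents. The true density depends on the actual players' coordinates. Each subjective density depends on the two coordinates that the agent believes are being played.

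MY's notions of equivalent agents and of no inferential naivety require certain coordinates to be equal. Let $X$ be the compact set on which those equalities hold. Agents with the same prior and the same densities on $X$ always have the same posterior, so they count as one learner. MY's condition that $I^{**}\setminus I^*$ is a singleton then leaves one learner to be treated as biased. Second-order misspecification and two-sided double misspecification each leave two.

For an arbitrary Markov strategy, let $S$ be the correspondence whose graph is the closure of the strategy's graph. This is MY's $\hat S$, and it covers patient players. For the myopic players of their Proposition 14, let $S$ be the stage-game equilibrium correspondence.

## 3 Theorems for Convergence

### 3.1 Posterior Beliefs and the KL Divergence

For $x\in X$ and $\sigma\in\triangle X$, define

$$K_j(\theta,x)=\int q(y|x)\log\frac{q(y|x)}{q_{j,\theta}(y|x)}\,\nu(dy),\qquad K_j(\theta,\sigma)=\int K_j(\theta,x)\,\sigma(dx).$$

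Let $K_j^*(\sigma)$ be the minimum of $K_j(\cdot,\sigma)$, and let $\Theta_j(\sigma)$ be the set of minimizers. The action frequency is $\sigma^t=\frac1t\sum_{\tau\le t}\delta_{x^\tau}$.

**Proposition 1.** *Each $K_j$ is continuous, and almost surely*

$$\lim_{t\to\infty}\int\big(K_j(\theta,\sigma^t)-K_j^*(\sigma^t)\big)\,\mu_j^{t+1}(d\theta)=0\quad\text{for every }j.\tag{1}$$

The proof covers $\Theta_j$ with finitely many small balls and treats each ball as a single model. Only finitely many likelihoods then have to be compared.

Let $\mathscr H$ be the set of sample paths satisfying (1). The remaining results concern one path at a time, and any statement about all paths in $\mathscr H$ holds almost surely. By the maximum theorem, $K_j^*$ is continuous and $\Theta_j(\cdot)$ has a closed graph. Given a path, let $X_\infty$ be the set of limit points of $(x^t)$.

**Lemma 1.** *Fix a path in $\mathscr H$.*

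*(i) Every limit point of $(\sigma^t)$ puts probability one on $X_\infty$.*

*(ii) If $(\sigma,\mu,x)$ is a limit point of $(\sigma^t,\mu^{t+1},x^{t+1})$, then $x\in S(\mu)$ and $\mu_j(\Theta_j(\sigma))=1$ for every $j$.*

### 3.2 Crossings of the KL Minimizer

This subsection and the next use the following assumption.

**Assumption 2.**

(i) (Identifiability.) For every $j$ and $\sigma$, the set $\Theta_j(\sigma)$ is a single point $\theta_j(\sigma)$.

(ii) For every biased $j$, $\Theta_j\subset\mathbb R$, the derivative $K_j'=\partial K_j/\partial\theta$ is continuous on $\Theta_j\times X$, and $\int K_j'(\theta_j(\sigma),x)\,\sigma(dx)=0$ for every $\sigma$.

Part (i) is MY's Assumption 3. For scalar parameters, part (ii) follows from their Assumption 4. That assumption imposes the first-order condition and makes $K_j'$ continuous in $\theta$ and uniformly Lipschitz in $x$.

Under Assumption 2, the map $\theta(\sigma)=(\theta_j(\sigma))_j$ is continuous. Put $\theta^t=\theta(\sigma^t)$. An unbiased learner has $\theta_j^t=\theta_j^*$ for all $t$, because $K_j\ge0$ and $K_j(\theta_j^*,\cdot)=0$. I therefore fix the unbiased coordinates at their true values and omit them from parameter profiles.

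**Definition 1.** A profile $\theta$ is a *steady state* if some $\rho\in\triangle S(\theta)$ satisfies $\int K_j'(\theta_j,x)\,\rho(dx)=0$ for every biased $j$. The set of steady states is $E$.

Given a path, let $\Lambda$ be the compact set of limit points of $(\theta^t,x^{t+1})$. For each biased $j$, let

$$\alpha_j=\liminf_{t\to\infty}\theta_j^t,\qquad\beta_j=\limsup_{t\to\infty}\theta_j^t.$$

On a path in $\mathscr H$, Lemma 1(ii), compactness, and the continuity of $\theta(\cdot)$ give

$$x\in S(\theta)\quad\text{for all }(\theta,x)\in\Lambda.\tag{2}$$

They also show that if $\theta^t\to\theta$, then each posterior $\mu_j^t$ converges to $\delta_{\theta_j}$ and $X_\infty\subseteq S(\theta)$. So convergence of the minimizers implies convergence of beliefs. It implies convergence of actions when $S(\theta)$ is a singleton.

The next lemma replaces both of MY's differential inclusions.

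**Lemma 2 (Crossing).** *Suppose that Assumption 2 holds, and fix a path in $\mathscr H$. For each biased $j$ and each $c\in[\alpha_j,\beta_j]$, there are $(\theta,x)$ and $(\tilde\theta,\tilde x)$ in $\Lambda$ such that*

$$\theta_j=\tilde\theta_j=c\qquad\text{and}\qquad K_j'(c,x)\le0\le K_j'(c,\tilde x).$$

Intuitively, $x$ is what is played when learner $j$'s estimate rises through $c$, and $\tilde x$ is what is played when it falls back. The speed of these movements plays no role, so neither a change of time scale nor a curvature condition is needed.

### 3.3 Convergence with Identifiability

The first result is MY's Proposition 13. It covers first-order misspecification and one-sided double misspecification.

**Proposition 2.** *Suppose that Assumption 2 holds and that $j$ is the only biased learner. On every path in $\mathscr H$, we have $[\alpha_j,\beta_j]\subseteq E$, so the distance from $\theta^t$ to $E$ tends to zero. If $E$ contains no nondegenerate interval, then $\theta^t$ converges to a point of $E$. In particular, a unique steady state is the almost sure limit of $\theta^t$.*

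Now suppose that there are two biased learners, labeled 1 and 2, with $\Theta_j=[\underline\theta_j,\overline\theta_j]$. Let $k$ denote the biased learner other than $j$. Write $S(c,\theta_k)$ for $S(\theta)$ with $\theta_j=c$, and define learner $j$'s steady-state response by

$$f_j(\theta_k)=\Big\{c\in\Theta_j:\int K_j'(c,x)\,\rho(dx)=0\text{ for some }\rho\in\triangle S(c,\theta_k)\Big\}.$$

**Proposition 3.** *In this setting, suppose that Assumption 2 holds and that:*

*(i) each $f_j(\theta_k)$ is a singleton;*

*(ii) $f_1$ and $f_2$ have Lipschitz constants $\lambda_1$ and $\lambda_2$ with $\lambda_1\lambda_2<1$;*

*(iii) $K_j'(\underline\theta_j,x)\le0\le K_j'(\overline\theta_j,x)$ for $j=1,2$ and all $x$.*

*Then there is exactly one steady state, and $\theta^t$ converges to it on every path in $\mathscr H$.*

This gives MY's Proposition 14 for both forms of misspecification treated there. Their derivative bounds imply (ii). Their single-peakedness and first-order conditions imply (iii). Under their hypotheses, $K_j'(c,x)=0$ holds exactly when $c$ matches the true mean of the signal at $x$. Hence $f_j$ agrees with their pure-action definition whenever stage equilibria at degenerate beliefs are unique.

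### 3.4 Convergence without Identifiability

Now drop Assumption 2. Call $\sigma\in\triangle X$ a *steady-state frequency* if it puts probability one on

$$\bigcup\{S(\mu):\mu_l(\Theta_l(\sigma))=1\text{ for every learner }l\}.$$

Let $j$ be the only biased learner, with $\Theta_j=[\underline\theta,\overline\theta]$. As before, $S(c)$ is the value of $S$ when she is certain of $c$ and the others are certain of their true parameters.

**Proposition 4.** *In this setting, suppose that:*

*(i) for each $x$ there is $p(x)$ such that $K_j(\cdot,x)$ is strictly decreasing on $[\underline\theta,p(x)]$ and strictly increasing on $[p(x),\overline\theta]$;*

*(ii) there is $c^*$ such that $\Theta_j(\sigma)=\{c^*\}$ for every steady-state frequency $\sigma$;*

*(iii) each $S(c)$ is a singleton $\{s(c)\}$, and $\phi(c)=p(s(c))$ is nondecreasing;*

*(iv) $S(\mu)\subseteq\{s(c):c\in\operatorname{co}(\operatorname{supp}\mu_j)\}$ for every belief profile $\mu$.*

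*Then on every path in $\mathscr H$, both $\min\Theta_j(\sigma^t)$ and $\max\Theta_j(\sigma^t)$ converge to $c^*$. Moreover, $\mu_j^t\to\delta_{c^*}$ and $x^t\to s(c^*)$.*

This gives MY's Proposition 15, whose conditions (ii)–(v) imply conditions (i)–(iv) here. The idea is that the lowest long-run belief must be justified by long-run actions. By monotonicity, this is possible only if a steady state lies weakly below it. The highest long-run belief is handled symmetrically.

## 4 Related Literature

The convergence results are due to MY, and the contribution here is the proof. They build on Berk (1966) and Esponda and Pouzo (2016). Their closest predecessors are EPY, who introduce the action-frequency approach for a single agent with finitely many actions, and Heidhues, Kőszegi, and Strack (2021), who study posteriors with a one-dimensional summary statistic. Both use stochastic approximation. I am not aware of an earlier proof of Proposition 2 or 3 that avoids it.

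A second line of work obtains convergence by bounding the set of long-run beliefs or actions. Heidhues, Kőszegi, and Strack (2018) do this in a monotone model of overconfidence. Frick, Iijima, and Ishii (2023) combine martingale arguments with iterated elimination. Esponda and Pouzo (2025) show that limit actions lie in a self-justified set.

The proof of Proposition 4 applies this known idea, and I claim no novelty for it. Elimination alone does not give Proposition 2. For example, let $K(\theta,x)=(\theta-x)^2/2$ and $S(\theta)=\{-\theta\}$ on $[-1,1]$. Every action is then justified by another, so nothing is eliminated, whereas Lemma 2 gives $\theta^t\to0$.

The other ingredients also have precedents. Proposition 1 is MY's Proposition 6, which extends Theorem 1 of EPY. My proof uses Walker's (2004) device of tracking the predictive density of the posterior restricted to a set. Ramamoorthi, Sriram, and Martin (2015) give related concentration results for misspecified models with independent data. The comparison of consecutive minimizers is familiar from follow-the-leader arguments in online learning, such as Kalai and Vempala (2005). Crossing arguments for one-dimensional processes appear in Hill, Lane, and Sudderth's (1980) study of urns. Examining a system at its upper and lower limits is the fluctuation method of Hirsch, Hanisch, and Gabriel (1985).

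Finally, Murooka and Yamamoto (2025) show that a small bias about others can prevent beliefs from staying near the true state. Such instability results are outside the scope of this paper.

## A Proofs

Besides elementary analysis and the maximum theorem, the proofs use three standard facts.

- *Scheffé's lemma.* Probability densities that converge pointwise to a probability density converge in $L^1$.
- *The martingale strong law.* If $(D_t)$ are martingale differences with $\sup_tE[D_t^2]<\infty$, then $\frac1t\sum_{\tau\le t}D_\tau\to0$ almost surely.
- *Tarski's theorem for an interval.* A nondecreasing map from a compact interval into itself has a fixed point.

### A.1 Proof of Proposition 1

Fix a learner and drop her index. For $\pi\in\triangle\Theta$, define

$$q_\pi=\int q_\theta\,\pi(d\theta),\qquad \ell(y;\pi,x)=\log\frac{q(y|x)}{q_\pi(y|x)},\qquad\kappa(\pi,x)=\int\ell\,q\,d\nu,$$

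with $\ell=0$ where $q=0$. Thus $K(\theta,x)=\kappa(\delta_\theta,x)$.

*Step 1: $\kappa$ is continuous.* The function $u\mapsto(\log^+(q/u))^2$ is convex, so Jensen's inequality and Assumption 1(iii) give $\int(\ell^+)^2q\,d\nu\le C$. Since $(\log u)^2\le u$ for $u\ge1$, we also have $(\ell^-)^2q\le q_\pi$. Hence

$$\int\ell^2q\,d\nu\le C+1\quad\text{for all }\pi\text{ and }x.\tag{3}$$

Define $\kappa_m$ like $\kappa$, but with $\ell$ truncated to $[-m,m]$. By (3), $|\kappa-\kappa_m|\le(C+1)/m$. For each $y$, both $q(y|x)$ and $q_\pi(y|x)$ are continuous in $(\pi,x)$. So $\kappa_m$ is continuous by Scheffé's lemma and bounded convergence. Therefore $\kappa$ is continuous, and so is $K$.

*Step 2: concentration.* Fix $\epsilon>0$. Since $\kappa$ is uniformly continuous, $\Theta$ has a finite cover by relatively open balls $B$ such that

$$|\kappa(\pi,x)-K(\theta,x)|\le\epsilon\quad\text{whenever }\pi(B)=1,\ \theta\in B,\ x\in X.\tag{4}$$

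Each ball has positive prior probability. Put $\ell_B^t=\ell(y^t;\mu^t(\cdot|B),x^t)$. Bayes' rule says that

$$\mu^{t+1}(B)\propto\mu^t(B)\,e^{-\ell_B^t},\tag{5}$$

with a factor of proportionality that does not depend on $B$. By (3) and induction, almost surely all these terms are well defined and positive.

Given the past, $\ell_B^t$ has mean $\kappa(\mu^t(\cdot|B),x^t)$ and second moment at most $C+1$. The martingale strong law and (4) imply that, almost surely, for all large $t$,

$$\Big|\frac1t\sum_{\tau\le t}\ell_B^\tau-K(\theta,\sigma^t)\Big|\le2\epsilon\quad\text{for every ball }B\text{ and every }\theta\in B.$$

At such a date, let $B'$ be a ball containing a minimizer of $K(\cdot,\sigma^t)$. If $B$ contains a point with $K(\theta,\sigma^t)>K^*(\sigma^t)+5\epsilon$, then (5) gives

$$\mu^{t+1}(B)\le\frac{\mu^{t+1}(B)}{\mu^{t+1}(B')}\le\frac{e^{-\epsilon t}}{\mu^1(B')}.$$

There are finitely many balls and $K$ is bounded, so the upper limit of the integral in (1) is at most $5\epsilon$. Taking $\epsilon=1,\frac12,\frac13,\dots$ proves (1). *Q.E.D.*

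### A.2 Proof of Lemma 1

Since $X$ is compact, $\operatorname{dist}(x^t,X_\infty)\to0$. Averaging gives $\int\operatorname{dist}(x,X_\infty)\,\sigma^t(dx)\to0$, which proves (i).

For (ii), $x\in S(\mu)$ because $S$ has a closed graph. The function $K_j-K_j^*$ is continuous on the compact set $\Theta_j\times\triangle X$, so (1) gives

$$\int\big(K_j(\theta,\sigma)-K_j^*(\sigma)\big)\,\mu_j(d\theta)=0.$$

The integrand is zero on $\Theta_j(\sigma)$ and positive elsewhere. *Q.E.D.*

### A.3 Proof of Lemma 2

I construct $(\theta,x)$. The construction of $(\tilde\theta,\tilde x)$ is symmetric.

*Case 1: $\alpha_j=\beta_j=c$.* Let $\sigma$ be a limit point of $(\sigma^t)$. Then $\theta_j(\sigma)=c$, so $\int K_j'(c,x)\,\sigma(dx)=0$. By Lemma 1(i), some $x\in X_\infty$ has $K_j'(c,x)\le0$. By compactness, $(\theta,x)\in\Lambda$ for some $\theta$, and necessarily $\theta_j=c$.

*Case 2: $\alpha_j<\beta_j$.* Since $\Lambda$ is compact and $K_j'$ is continuous, it suffices to treat $c\in(\alpha_j,\beta_j)$. Then there are infinitely many $t$ with

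$$\theta_j^t\le c<\theta_j^{t+1}.\tag{6}$$

Now $\theta_j^t$ minimizes $tK_j(\cdot,\sigma^t)$, while $\theta_j^{t+1}$ minimizes $tK_j(\cdot,\sigma^t)+K_j(\cdot,x^{t+1})$. Adding the two optimality inequalities yields

$$K_j(\theta_j^{t+1},x^{t+1})\le K_j(\theta_j^t,x^{t+1}).$$

The segment $[\theta_j^t,\theta_j^{t+1}]$ lies in $\Theta_j$, because the range of $\theta_j(\cdot)$ is connected. By the mean value theorem, some $\xi^t$ in this segment satisfies $K_j'(\xi^t,x^{t+1})\le0$.

Take a subsequence of the dates in (6) along which $(\sigma^t,x^{t+1})$ converges, say to $(\sigma,x)$. Since $\sigma^{t+1}=(t\sigma^t+\delta_{x^{t+1}})/(t+1)$, we also have $\sigma^{t+1}\to\sigma$. So $\theta^t$ and $\theta^{t+1}$ both converge to $\theta=\theta(\sigma)$ along this subsequence. By (6), $\theta_j=c$ and $\xi^t\to c$. Hence $(\theta,x)\in\Lambda$ and $K_j'(c,x)\le0$. *Q.E.D.*

### A.4 Proof of Proposition 2

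Let $c\in[\alpha_j,\beta_j]$. By Lemma 2 and (2), there are $x,\tilde x\in S(c)$ with $K_j'(c,x)\le0\le K_j'(c,\tilde x)$. Some mixture of $x$ and $\tilde x$ gives the derivative mean zero, so $c\in E$. If $E$ contains no nondegenerate interval, then $\alpha_j=\beta_j$. The almost sure statement follows from Proposition 1. *Q.E.D.*

### A.5 Proof of Proposition 3

First, for every $\theta$ and every $x\in S(\theta)$,

$$K_j'(\theta_j,x)\le0\ \Rightarrow\ \theta_j\le f_j(\theta_k),\qquad K_j'(\theta_j,x)\ge0\ \Rightarrow\ \theta_j\ge f_j(\theta_k).\tag{7}$$

To prove the first implication, consider the set of $c\in[\theta_j,\overline\theta_j]$ for which some $z\in S(c,\theta_k)$ has $K_j'(c,z)\le0$, and the corresponding set with the inequality reversed. Both sets are closed, and together they cover the interval. The first contains $\theta_j$, and the second contains $\overline\theta_j$ by (iii). By connectedness they share a point. Mixing the two associated actions shows that this point is $f_j(\theta_k)$. The second implication is symmetric.

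Fix a path in $\mathscr H$, and apply Lemma 2 at $c=\beta_j$ and at $c=\alpha_j$. By (2) and (7), there are $u,v\in[\alpha_k,\beta_k]$ with $\beta_j\le f_j(u)$ and $\alpha_j\ge f_j(v)$. Therefore

$$\beta_1-\alpha_1\le\lambda_1(\beta_2-\alpha_2)\le\lambda_1\lambda_2(\beta_1-\alpha_1),$$

and likewise with the indices exchanged. By (ii), both differences are zero, so $\theta^t$ converges to some $\theta$.

Any limit point $\sigma$ of $(\sigma^t)$ has $\theta(\sigma)=\theta$, and $\sigma\in\triangle S(\theta)$ by Lemma 1(i) and (2). The first-order condition then shows that $\theta$ is a steady state. Finally, every steady state satisfies $\theta_1=f_1(\theta_2)$ and $\theta_2=f_2(\theta_1)$. By (ii), these equations have at most one solution. *Q.E.D.*

### A.6 Proof of Proposition 4

If $\phi(c)=c$, then $\delta_{s(c)}$ is a steady-state frequency with minimizer $c$. So by (ii), $c^*$ is the only possible fixed point of $\phi$.

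Fix a path in $\mathscr H$. The union of $\Theta_j(\sigma)$ over all limit points $\sigma$ of $(\sigma^t)$ is compact. Let $\alpha$ and $\beta$ be its least and greatest elements. By Lemma 1(ii) and condition (iv), each $x\in X_\infty$ equals $s(c)$ for some $c\in[\alpha,\beta]$. Hence

$$\phi(\alpha)\le p(x)\le\phi(\beta)\quad\text{for all }x\in X_\infty.$$

If $\alpha<\phi(\alpha)$, condition (i) gives $K_j(\phi(\alpha),x)<K_j(\alpha,x)$ for all $x\in X_\infty$. By Lemma 1(i), $\alpha$ is then not a minimizer for any limit frequency, a contradiction. So $\phi(\alpha)\le\alpha$, and symmetrically $\phi(\beta)\ge\beta$.

Thus $\phi$ maps each of $[\underline\theta,\alpha]$ and $[\beta,\overline\theta]$ into itself, and has a fixed point in each by Tarski's theorem. It follows that $c^*\le\alpha\le\beta\le c^*$. The minimizers converge because $\Theta_j(\cdot)$ has a closed graph. The posterior converges by Lemma 1(ii), and $X_\infty=\{s(c^*)\}$. *Q.E.D.*

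## B Counterexamples to the Literal Statements

These examples justify the three qualifications in the introduction. They are not used in the proofs. Full support is clearly needed, since a point-mass prior never moves. Below, priors are uniform and $\varepsilon\sim N(0,1)$.

### B.1 The Limit in MY's Proposition 13 Need Not Exist

Player 1 is unbiased and has a single action. Player 2 chooses $x\in[-1,1]$ and observes $y=x+\varepsilon$, but believes that $y=\theta+\varepsilon$ with $\theta\in[-2,2]$. The models are commonly known. Then $K=(\theta-x)^2/2$, MY's assumptions hold, and $\theta^t$ is the average past action.

Her posterior density is proportional to $\exp(-t\theta^2/2+\theta\sum_{\tau\le t}y^\tau)$, so it reveals $t$. Hence every deterministic action sequence is generated by a Markov strategy, which is optimal if payoffs are constant. For a sequence whose averages oscillate, $\theta^t$ has no limit.

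### B.2 A Moment Bound at Each Action Is Not Enough

Player 1 chooses $z\in[-1,1]$, and player 2 chooses $w\in\{0\}\cup\{1/n:n\ge2\}$. The signal has independent components $y_1\sim N(z/2,1)$ and $y_2\in\mathbb Z$. With probability $w$ a *jump* occurs, and $y_2=\pm1/w$ with equal odds. Otherwise $y_2=m$ with probability $e^{-2|m|}$ for each $|m|\ge2$, and $y_2=0$ with the remaining probability.

Player 1 knows this distribution up to a shift in $[-2,2]$ of the mean of $y_1$, so she is unbiased. Under $\theta\in[-1,1]$, player 2 believes that the components are independent and that $y_1\sim N(\theta,1)$. She assigns probability $e^{-2|m|+\theta m}$ to $y_2=m$ for $|m|\ge2$, probability $1/2$ to $y_2=0$, and the rest to $y_2=1$. The models are commonly known.

All log-likelihood ratios are bounded above by a multiple of $1+|y_1|+|y_2|$, which is square integrable at each action profile. Player 2's divergence is $(\theta-z/2)^2/2$ plus a bounded function of $w$. So MY's Assumptions 1–4 hold as printed. Player 2's posterior density is proportional to

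$$\exp(-t\theta^2/2+\theta W_t),\qquad W_t=\sum_{\tau\le t}(y_1^\tau+y_2^\tau).$$

Let $z^t$ be her current posterior mean, and let $1/w^t=2+\lceil t\log t\rceil$. This strategy profile is Markov, as in B.1. The unique steady state is $0$, and $\theta^t$ is half the average of $z^1,\dots,z^t$.

For $T=8^k$, consider the event that $[T,8T)$ contains exactly one jump and that this jump lies in $[2T,4T)$. These events are independent and have probabilities of order $1/k$, so almost surely infinitely many occur. Such a jump has size at least $T\log T$. Almost surely, all other contributions to $W_t$ during $[T,8T)$ have total size $O(T)$.

Hence, throughout one of the blocks $[T,2T)$ and $[4T,8T)$, the ratio $W_t/t$ has a constant sign and a magnitude that tends to infinity with $k$. On that block, $z^{t+1}$ stays near $1$ or stays near $-1$. So almost surely $\theta^t$ does not converge to the unique steady state.

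### B.3 MY's Proposition 14 Requires Mixtures

Consider their two-sided double misspecification with $\Theta=[-2,2]$, $x_2\in[0,2]$, and

$$y=\theta-a\,m(x_2)+\varepsilon,\qquad m(x_2)=-1+3x_2-x_2^2.$$

Let $\theta^*=a=A_1=0$ and $A_2=1$. Then $K_1=\theta^2/2$ and $K_2=(\theta-m(x_2))^2/2$. Player 1's payoff is $-x_1^2$. Player 2's subjective expected payoff is

$$\theta\cos(\pi x_2)-\sin^2(\pi x_2)-x_2(x_2-1)^2(\theta-1)^2.$$

It arises from the smooth payoff obtained by replacing $\theta$ with $y+m(x_2)$ and adding $x_2(x_2-1)^2$.

At a degenerate belief $\theta$, her optimal actions are $0$ if $\theta\ge0$, $1$ if $\theta\le0$, and also $2$ if $\theta=1$. Since $m(0)=-1$ and $m(1)=m(2)=1$, the only optimal pair satisfying the consistency condition $\theta=m(x_2)$ is $(\theta,x_2)=(1,2)$. The pure-action responses are therefore $f_1\equiv0$ and $f_2\equiv1$. The hypotheses of MY's Proposition 14 hold as printed, and it predicts $\theta_2^t\to1$.

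However, her posterior is never degenerate. So she plays $0$ when its mean is positive, $1$ when its mean is negative, and one of the two at a tie. This rule has a closed graph. Its only steady state in the sense of Definition 1 is $0$, supported by an equal mixture. By Proposition 2, $\theta_2^t\to0$ almost surely.
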